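# Global Optimality of Multiplier Methods for Aggregated Complementarity and Integer Constraints in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the safeguarded augmented Lagrangian method for problems in $L^2$ whose unknown takes values in a closed nonconvex set, such as a complementarity, switching or integer set. The objective is $F(u)+\frac\alpha2\|u\|^2$, where $F$ is twice differentiable with completely continuous derivative, and $\alpha=0$ is allowed if the set is bounded. The constraint is written as one scalar integral equation, which for complementarity is $(x,y)_{L^2}=0$.

We show that, if $F$ is convex and the multiplier estimate lies in $[0,\alpha]$, then every second-order stationary point of the nonconvex subproblem is a global minimizer, whatever the penalty parameter. The method therefore reaches the global infimum from local information, without constraint qualifications or second-order sufficiency. The threshold $\alpha$ is sharp. For nonconvex $F$, weak limit points satisfy a relaxed Pontryagin principle. For convex $F$ with additional smoothing properties, we also obtain linear convergence at solutions with jumps and, for compact value sets, global error bounds after discretization.

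**Keywords.** Augmented Lagrangian method, complementarity constraints, integer controls, second-order stationarity, global optimality, Pontryagin principle.

**AMS subject classifications.** 49J, 49M, 65K, 90C.

## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be a bounded domain and $X:=L^2(\Omega;\mathbb R^m)$. This paper concerns the problem

$$\underset{u\in X}{\text{minimize}}\ \ f(u):=F(u)+\frac\alpha2\|u\|^2\quad\text{subject to}\quad u(s)\in Z\ \text{a.e.},\quad Su\in\mathcal K,\tag{P}$$

where $Z\subseteq\mathbb R^m$ is nonempty and closed, and $Su\in\mathcal K$ is an optional convex state constraint. Complementarity, switching and integer controls are all of this form.

Börgens, Kanzow and Steck [4] analyzed the safeguarded augmented Lagrangian method (ALM) in Banach spaces. They obtain global minimizers when the subproblems are solved globally, which they consider realistic mainly for convex problems. They also obtain local convergence under a second-order sufficient condition (SOSC). To illustrate the latter, they write the complementarity of $x,y\ge0$ in $L^2(\Omega)$ as the single equation $(x,y)=0$, and observe that the method finds the global solution [4, Sec. 8.2]. Their example also has a continuum of non-optimal stationary points, so a local theory cannot account for this. We therefore ask: *do the subproblems of this formulation have any non-global local minimizers?*

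For convex $F$, they do not, provided that the sign constraints are kept in the subproblems and the multiplier estimate lies in $[0,\alpha]$. The same holds for every $Z$ once the constraint is aggregated in the right way. The Lagrangian is convex for multipliers $\lambda\in[0,\alpha]$. For $\lambda>\alpha$, it has infinitely many directions of negative curvature at every infeasible point, and neither $F''$ nor the rank-one curvature of the penalty can remove them all. Second-order stationarity thus forces the updated multiplier into the convex range.

Our main results are this absence of spurious second-order points (Theorem 4.3) and the resulting convergence to the global optimal value (Theorem 4.4; with a state constraint, this is the value of the convexified problem). Without a state constraint, we also prove the following.

- For nonconvex $F$, weak limit points satisfy a relaxed Pontryagin principle (Theorem 5.2).
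- For convex smoothing $F$ and $\alpha>0$, the penalty parameter stays bounded and the values converge linearly if the solution jumps where the gradient $F'(\bar u)$ is Lipschitz, under suitable tolerances (Theorem 6.2). For complementarity constraints, SOSC fails in this situation.
- For convex smoothing $F$, compact $Z$ and cells of measure at most $h$, all second-order points of a suitably penalized discrete subproblem are $O(h)$-optimal (Theorem 7.4). Warm starts improve the order (Theorem 7.5).
- For compact nonconvex $Z\subseteq\mathbb R$ and $\alpha>0$, our aggregation is, up to scaling, the only continuous one that excludes spurious local minimizers (Theorem 8.1).

For finite-dimensional complementarity constraints, ALM limit points are C-stationary [12], or M-stationary if second-order points are computed [1], under tailored constraint qualifications. General results on global optimality, including the recent work [2], assume approximate global solutions of the subproblems. Global solutions are also required by the penalty method for complementary $H^1$ controls in [9].

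Problems such as (P) can be solved globally by dedicated techniques. These include explicit convexification [10], relaxation with rounding [3, 13], and descent methods that switch the control on sets [11]. The convexified problem used below is therefore not new. What appears to be new is that the standard multiplier method reaches the global value through infinitesimal variations alone. Deriving dual feasibility from a second-order condition is an idea familiar from low-rank semidefinite programming [5].

### Discussion of the Problem Setting

The following assumptions hold throughout.

- We have $\alpha\ge0$, and either $\alpha>0$ or $Z$ is bounded.
- The function $F:X\to\mathbb R$ is twice Fréchet differentiable, and $F':X\to X$ maps weakly convergent sequences to strongly convergent ones.
- The operator $S:X\to H$ is linear and compact, $H$ is a Hilbert space, and $\mathcal K\subseteq H$ is nonempty, closed and convex.

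By standard arguments, $F$ is weakly sequentially continuous, $F'$ is bounded on bounded sets, and every $F''(u)$ is compact. The phrase *no state constraint* means $H=\{0\}$. We do not assume that (P) has a solution.

Sections 2 and 3 introduce the aggregated constraint and the algorithm. Sections 4 and 5 treat convex and nonconvex $F$, respectively. Section 6 deals with the penalty parameter and Section 7 with discretization. Applications and counterexamples follow in Section 8, and Section 9 concludes.

### Notation

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norms and scalar products of $X$ and $H$, and $\|\cdot\|_1$ for the $L^1$-norm. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure. The distance to $\mathcal K$ and the projection onto it are $d_{\mathcal K}$ and $P_{\mathcal K}$. The letter $c$ denotes a generic constant.

## 2 Preliminaries

Let $\varphi$ be the convex hull of the function that equals $\frac12|z|^2$ on $Z$ and $+\infty$ elsewhere, and put $q:=\varphi-\frac12|\cdot|^2$. This is the proximal hull of the indicator of $Z$ [15, Ex. 1.44]. Explicitly,

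$$q(z)=\inf\Big\{\tfrac12\sum_i t_i|z_i-z|^2\ :\ z=\sum_i t_iz_i,\ z_i\in Z,\ t_i>0,\ \sum_i t_i=1\Big\}.\tag{2.1}$$

The convex hull of a proper, lower semicontinuous (lsc) function with superlinear growth is lsc, and its defining infimum is attained wherever it is finite [15, Cor. 3.47]. Hence $\varphi$ is lsc, and (2.1) is attained for $z\in\operatorname{conv}Z$. We call a minimizer an *optimal representation* of $z$. It satisfies $\varphi(z)=\frac12\sum_it_i|z_i|^2$. Clearly $q=0$ on $Z$, and

$$q(z)\ge\tfrac12\operatorname{dist}(z,Z)^2.\tag{2.2}$$

Define

$$\Phi(u):=\int_\Omega\varphi(u)\,ds,\qquad Q(u):=\int_\Omega q(u)\,ds=\Phi(u)-\tfrac12\|u\|^2,\qquad C:=\{u\in X:\Phi(u)<\infty\}.$$

The functional $\Phi$ is convex and, by Fatou's lemma, lsc. It is therefore weakly lsc. By (2.2), the pointwise constraint in (P) is equivalent to the *aggregated constraint* $Q(u)=0$.

**Example 2.1.**

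(a) For $Z=\{(x,y)\in\mathbb R^2_+:xy=0\}$, we have $\varphi=\frac12(x+y)^2$ on $\mathbb R^2_+$. Indeed, this is a convex minorant, and $(x,y)$ lies between $(x+y,0)$ and $(0,x+y)$. Thus $C=L^2_+\times L^2_+$ and $Q(x,y)=(x,y)_{L^2}$.

(b) If $Z$ consists of the vectors with at most one nonzero entry, the same argument gives $q(z)=\sum_{i<j}|z_iz_j|$.

(c) For $Z\subseteq\mathbb R$, we have $q(z)=\frac12(z-a)(b-z)$ on each bounded gap $(a,b)$ of $Z$.

The next lemma provides directions of negative curvature at infeasible points.

**Lemma 2.2.** *Let $u\in C$ and $A:=\{s:u(s)\notin Z\}$. There are a measurable $e:A\to\mathbb R^m$ with $0<|e|\le1$ and a linear functional $\ell$ on $L^\infty(A)$ with the following property. If $\sigma\in L^\infty(A)$ and $d:=\sigma e$, extended by zero, then for small $|t|$,*

$$u+td\in C\quad\text{and}\quad Q(u+td)=Q(u)+t\,\ell(\sigma)-\tfrac{t^2}2\|d\|^2.\tag{2.3}$$

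*If $u$ is piecewise constant, then $e$ can be chosen constant on the same pieces.*

*Proof.* Let $z\in\operatorname{conv}Z\setminus Z$ have the optimal representation $\sum t_iz_i$. The points $z\pm t_1(z_1-z)$ are convex combinations of the $z_i$, and their weights average to $(t_i)$. Their $\varphi$-values thus sum to at most $2\varphi(z)$, so $\varphi$ is affine between them. Consequently, for almost every $s\in A$, the set

$$\{e:\ 0<|e|\le1,\ \varphi(u(s)+e)+\varphi(u(s)-e)=2\varphi(u(s))\}$$

is nonempty. This multifunction has a measurable graph, and so has a measurable selection $e$ by Aumann's theorem [6, Thm. III.22].

Put $a:=\frac12[\varphi(u+e)-\varphi(u-e)]$. Since $\varphi\ge0$, we have $|a|\le\varphi(u)\in L^1$. Moreover, $\varphi(u+t\sigma e)=\varphi(u)+t\sigma a$ whenever $|t\sigma|\le1$. This proves (2.3) with $\ell(\sigma):=\int_A\sigma\,(a-u\cdot e)\,ds$. □

We will compare the iterates with the *relaxed problem*

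$$\underset{u\in C}{\text{minimize}}\ \ f_\alpha(u):=f(u)+\alpha Q(u)=F(u)+\alpha\Phi(u)\quad\text{subject to}\quad Su\in\mathcal K.\tag{R}$$

Its optimal value $f^*$ satisfies $f^*\le\inf(\mathrm P)$.

## 3 The Multiplier-Penalty Method

For $\rho>0$, $w\ge0$ and $\nu\in H$, the augmented Lagrangian for the constraints $Q(u)=0$ and $Su\in\mathcal K$ is

$$\mathcal L_\rho(u,w,\nu):=f(u)+wQ(u)+\frac\rho2Q(u)^2+\pi(u),\qquad \pi(u):=\frac\rho2d_{\mathcal K}^2\Big(Su+\frac\nu\rho\Big)-\frac{\|\nu\|^2}{2\rho}.$$

The function $\pi$ is convex and continuously differentiable, and $\pi(u)\le0$ if $Su\in\mathcal K$. Since $Q$ may be nonsmooth, we define stationarity through difference quotients.

**Definition 3.1 (Second-order points).** Let $D\subseteq C$ be convex and $\varepsilon\ge0$. A point $u\in D$ is an *$\varepsilon$-second-order point* of $g:D\to\mathbb R$ if, for all $d\in L^\infty(\Omega;\mathbb R^m)$,

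$$\liminf_{t\downarrow0}\frac{g(u+td)-g(u)}t\ge-\varepsilon\|d\|\qquad\text{whenever }u+d\in D,\tag{3.1}$$

$$\limsup_{t\downarrow0}\frac{g(u+td)+g(u-td)-2g(u)}{t^2}\ge-\varepsilon\|d\|^2\qquad\text{whenever }u\pm d\in D.\tag{3.2}$$

Condition (3.2) involves only two-sided directions, so it corresponds to the weak second-order necessary condition of nonlinear programming. Every local minimizer with respect to the $L^\infty$-distance is a $0$-second-order point.

**Algorithm 3.2.** Let $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$, let $B\subseteq H$ be nonempty and bounded, and set $k:=0$.

Step 1. Choose $w^k\in[0,\alpha]$ and $\nu^k\in B$. Compute an $\varepsilon_{k+1}$-second-order point $u^{k+1}$ of $\mathcal L_{\rho_k}(\cdot,w^k,\nu^k)$ on $C$.

Step 2. With $r^{k+1}:=Su^{k+1}-P_{\mathcal K}(Su^{k+1}+\nu^k/\rho_k)$, set
$$\lambda^{k+1}:=w^k+\rho_kQ(u^{k+1}),\qquad\mu^{k+1}:=\nu^k+\rho_kr^{k+1}.$$

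Step 3. Let $V_{k+1}:=(Q(u^{k+1})^2+\|r^{k+1}\|^2)^{1/2}$. Set $\rho_{k+1}:=\rho_k$ if $k=0$ or $V_{k+1}\le\tau V_k$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

Step 4. Increase $k$ by one and return to Step 1.

This is [4, Alg. 3.3] with the safeguarding set $[0,\alpha]\times B$. The subproblems need not have minimizers, but Step 1 can still be carried out.

**Lemma 3.3.** *If $f$ is bounded below on $C$, in particular if $F$ is convex, then $\mathcal L_\rho(\cdot,w,\nu)$ has an $\varepsilon$-second-order point on $C$ for every $\varepsilon>0$.*

*Proof.* Extend $g:=\mathcal L_\rho(\cdot,w,\nu)$ by $+\infty$ outside $C$. It is proper, lsc and bounded below. The Borwein–Preiss principle [8, Thm. 1.4.2] yields $u,y\in X$ with $\|u-y\|\le1$ such that $u$ minimizes $g+\frac\varepsilon2\|\cdot-y\|^2$. This implies (3.1) and (3.2). □

## 4 Global Optimality of Second-Order Points

In the next two lemmas, $D$ is either $C$ or the set of those $u\in C$ which are constant on the cells of a fixed finite partition. The point $u$ is an $\varepsilon$-second-order point of $\mathcal L_\rho(\cdot,w,\nu)$ on $D$, and $\lambda:=w+\rho Q(u)$. We put $\psi(t):=wt+\frac\rho2t^2$, so that $\lambda=\psi'(Q(u))$.

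**Lemma 4.1.** *For all $v\in D$,*

$$(F'(u)+\pi'(u),v-u)+\tfrac\alpha2\big(\|v\|^2-\|u\|^2\big)+\lambda\big(Q(v)-Q(u)\big)\ge\tfrac{\alpha-\lambda}2\|v-u\|^2-\varepsilon\|v-u\|.\tag{4.1}$$

*If $F$ is convex, then*

$$(f+\pi+\lambda Q)(u)\le(f+\pi+\lambda Q)(v)+\tfrac{\lambda-\alpha}2\|v-u\|^2+\varepsilon\|v-u\|.\tag{4.2}$$

*Proof.* Suppose first that $d:=v-u$ is bounded. By the convexity of $\Phi$ and $\|\cdot\|^2$, we have for $t\in[0,1]$

$$Q(u+td)\le Q(u)+t\big[\Phi(v)-\Phi(u)-(u,d)\big]=Q(u)+t\big[Q(v)-Q(u)+\tfrac12\|d\|^2\big].$$

Since $\psi$ is increasing on $[0,\infty)$, condition (3.1) gives

$$-\varepsilon\|d\|\le(F'(u)+\pi'(u),d)+\alpha(u,d)+\lambda\big[Q(v)-Q(u)+\tfrac12\|d\|^2\big].$$

This is (4.1), because $2(u,d)=\|v\|^2-\|u\|^2-\|d\|^2$.

For general $v$, apply this to the function $v_j$ that equals $v$ where $|v-u|\le j$ and $u$ elsewhere. By dominated convergence, $v_j\to v$ and $Q(v_j)\to Q(v)$. Finally, (4.2) follows from the gradient inequality for $F+\pi$. □

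Thus $u$ is nearly a global minimizer of the Lagrangian unless $\lambda$ exceeds $\alpha$. The second-order condition rules this out.

**Lemma 4.2.** *Let $d=\sigma e$ be as in Lemma 2.2, with $\ell(\sigma)=0$ and $u\pm td\in D$ for small $t$. Then*

$$(\lambda-\alpha-\varepsilon)\|d\|^2\le(F''(u)d,d)+\rho\|Sd\|^2.\tag{4.3}$$

*If $D=C$, then $\lambda\le\max\{w,\alpha+\varepsilon\}$.*

*Proof.* By (2.3), $Q(u\pm td)=Q(u)-\frac{t^2}2\|d\|^2$. The second difference quotient of $\psi\circ Q$ therefore tends to $-\lambda\|d\|^2$. That of $f$ tends to $(F''(u)d,d)+\alpha\|d\|^2$. That of $\pi$ is at most $\rho\|Sd\|^2$, since $\frac12d_{\mathcal K}^2$ has a 1-Lipschitz gradient. Hence (3.2) gives (4.3).

Now let $D=C$. If $|A|=0$, then $Q(u)=0$ and $\lambda=w$. Otherwise, for each $j$, choose two disjoint subsets of $A$ with measures in $(0,1/j)$. Some nontrivial linear combination $\sigma_j$ of their indicator functions satisfies $\ell(\sigma_j)=0$. Normalize it so that $d_j:=\sigma_je$ has norm one. The supports of the $d_j$ shrink in measure, so $d_j\rightharpoonup0$. As $F''(u)$ and $S$ are compact, the right-hand side of (4.3) tends to zero. Hence $\lambda\le\alpha+\varepsilon$. □

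**Theorem 4.3 (No spurious second-order points).** *Let $F$ be convex, $\rho>0$, $w\in[0,\alpha]$ and $\nu\in H$. Every $\varepsilon$-second-order point $u$ of $\mathcal L_\rho(\cdot,w,\nu)$ on $C$ satisfies*

$$\mathcal L_\rho(u,w,\nu)\le\mathcal L_\rho(v,w,\nu)+\varepsilon\|v-u\|+\tfrac\varepsilon2\|v-u\|^2\qquad\text{for all }v\in C.$$

*In particular, every $L^\infty$-local minimizer is a global minimizer.*

*Proof.* Lemma 4.2 gives $\lambda\le\alpha+\varepsilon$. Insert this into (4.2) and use $\psi(Q(v))-\psi(Q(u))\ge\lambda(Q(v)-Q(u))$. □

Whether or not $F$ is convex, Lemma 4.2 shows that the iterates of Algorithm 3.2 satisfy

$$0\le\lambda^k\le\alpha+\varepsilon_k.\tag{4.4}$$

The choice $w^0=0$, $w^k=\max\{0,\lambda^k-2\varepsilon_k\}$ is therefore admissible. It does not require knowledge of $\alpha$, and for exact solves it is the classical multiplier update.

**Theorem 4.4 (Convergence to the global value).** *Let $F$ be convex, let (R) be feasible, and let $\{u^k\}$ be generated by Algorithm 3.2 with $\varepsilon_k\to0$. Then:*

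(a) *The sequence $\{u^k\}$ is bounded, $V_k\to0$, and $f(u^k)\to f^*$.*

(b) *Every weak limit point solves (R). Every strong limit point is a global solution of (P).*

(c) *Suppose there is no state constraint. Then $f^*=\inf(\mathrm P)$, and measurable pointwise projections $\hat u^k$ of $u^k$ onto $Z$ form a feasible minimizing sequence of (P).*

*Proof.* Let $v$ be feasible for (R), and let $\pi_k$ denote $\pi$ in iteration $k$. By (4.2) and (4.4),

$$f(u^{k+1})+\pi_k(u^{k+1})\le f_\alpha(v)+\varepsilon_{k+1}\big(Q(v)+\|v-u^{k+1}\|+\tfrac12\|v-u^{k+1}\|^2\big).\tag{4.5}$$

Moreover,

$$\pi_k(u^{k+1})=(\nu^k,r^{k+1})+\tfrac{\rho_k}2\|r^{k+1}\|^2\ge-\frac{\|\nu^k\|^2}{2\rho_k}.\tag{4.6}$$

If $Z$ is bounded, so is $C$. If $\alpha>0$, then $f$ grows quadratically, and (4.5), (4.6) and $\varepsilon_k\to0$ bound the iterates. In both cases $\{u^k\}$ is bounded, and so $\pi_k(u^{k+1})$ is bounded above.

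If $\{\rho_k\}$ is bounded, then $V_k\to0$ by Step 3, and $\pi_k(u^{k+1})\to0$. If $\rho_k\to\infty$, then $Q(u^{k+1})\le(\alpha+\varepsilon_{k+1})/\rho_k\to0$, while (4.6) gives $r^{k+1}\to0$ and $\liminf\pi_k(u^{k+1})\ge0$. In either case $V_k\to0$ and, by (4.5), $\limsup f(u^k)\le f^*$.

Let $u^k\rightharpoonup\bar u$ along a subsequence. The values $\Phi(u^k)=\frac12\|u^k\|^2+Q(u^k)$ are bounded, so $\bar u\in C$. Also $S\bar u\in\mathcal K$, since $d_{\mathcal K}(Su^k)\le\|r^k\|$. Along the subsequence,

$$f^*\le f_\alpha(\bar u)\le\liminf f_\alpha(u^k)=\liminf f(u^k)\le f^*.$$

Every subsequence has a weakly convergent subsequence, so this proves (a) and the first part of (b). A strong limit point has $Q(\bar u)\le\liminf Q(u^k)=0$ and therefore solves (P).

For (c), inequality (2.2) gives $\|\hat u^k-u^k\|^2\le2Q(u^k)\to0$. As $f$ is Lipschitz on bounded sets, $f(\hat u^k)\to f^*\le\inf(\mathrm P)$. □

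## 5 Limit Points for Nonconvex Objectives

In Sections 5–7 there is no state constraint, so $\pi=0$ and $V_k=Q(u^k)$. Given $p\in X$, we define the Hamiltonian

$$\Theta_s(z):=p(s)\cdot z+\tfrac\alpha2|z|^2.$$

**Lemma 5.1.** *Let $\bar u$ minimize $(p,\cdot)+\alpha\Phi$ on $C$. Then, for almost every $s$,*

$$\bar u(s)\in\operatorname{conv}\operatorname*{argmin}_{z\in Z}\Theta_s(z),\tag{5.1}$$

*and $\bar u(s)$ itself is a minimizer if it belongs to $Z$.*

*Proof.* Replace $\bar u$ by a fixed $z\in Z$ on an arbitrary measurable set. This gives $p(s)\cdot\bar u(s)+\alpha\varphi(\bar u(s))\le\Theta_s(z)$ almost everywhere. By using a countable dense subset of $Z$, we may replace the right-hand side by $\min_Z\Theta_s$. For an optimal representation of $\bar u(s)$, the left-hand side equals $\sum t_i\Theta_s(z_i)$, so every $z_i$ is a minimizer. If $\bar u(s)\in Z$, the left-hand side equals $\Theta_s(\bar u(s))$. □

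**Theorem 5.2 (Pontryagin principle).** *Let $\{u^k\}$ be generated by Algorithm 3.2 with $\varepsilon_k\to0$, where $F$ need not be convex. Let $u^k\rightharpoonup\bar u$ along a subsequence, and put $p:=F'(\bar u)$. Then (5.1) holds almost everywhere. In particular, $\bar u$ is feasible for (P) if $\Theta_s$ has a unique minimizer on $Z$ for almost every $s$. If $\alpha>0$, the subsequence converges strongly exactly when $\bar u$ is feasible.*

*Proof.* As before, (4.4) and Step 3 give $Q(u^k)\to0$, and hence $\bar u\in C$. For $v\in C$, inequalities (4.1) and (4.4) yield, along the subsequence,

$$(F'(u^k),v-u^k)+\alpha\Phi(v)\ge\tfrac\alpha2\|u^k\|^2-o(1)=\alpha\Phi(u^k)-o(1).$$

Since $F'(u^k)\to p$, it follows that

$$(p,v-\bar u)+\alpha\Phi(v)\ge\alpha\limsup\Phi(u^k)\ge\alpha\liminf\Phi(u^k)\ge\alpha\Phi(\bar u).$$

Lemma 5.1 now gives (5.1). If $\alpha>0$, the choice $v=\bar u$ shows that $\frac12\|u^k\|^2\to\Phi(\bar u)$. Therefore $\|u^k-\bar u\|^2\to2Q(\bar u)$, which proves the last claim. □

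Condition (5.1) compares all branches of $Z$ at each point. Strong stationarity only examines the branches through $\bar u(s)$.

## 6 Jumps and Boundedness of the Penalty Parameter

We say that $\bar u$ *jumps* in a ball $U\subseteq\Omega$ if $U$ splits into two measurable sets $U_1,U_2$ of positive measure such that, for some $\vartheta>0$, we have $|\bar u(s)-\bar u(s')|\ge\vartheta$ for all $s\in U_1$ and $s'\in U_2$ outside a null set.

**Remark 6.1 (SOSC excludes jumps).** Consider Example 2.1(a) and a KKT pair $(\bar u,\lambda)$ with $\bar u=(\bar x,\bar y)\ne0$. The SOSC of [4, Def. 6.1] requires the Hessian of $f+\lambda Q$ to be coercive on those tangent directions $d$ of $C$ for which $f'(\bar u)d$ and $|Q'(\bar u)d|$ are at most $\eta\|d\|$, for some $\eta>0$.

Suppose, say, that $\bar x\ge c>0$ on a set of positive measure. Take $d=(-1,1)\mathbf 1_E$ for small subsets $E$ of this set. As $|E|\to0$, we have $d/\|d\|\rightharpoonup0$. These directions are thus admissible, and the Hessian equals $(\alpha-\lambda+o(1))\|d\|^2$ on them. Hence SOSC forces $\lambda<\alpha$.

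Since $\bar u$ minimizes $Q$ on $C$, the number $\lambda_+:=\max\{\lambda,0\}$ is also a multiplier. Then $\bar u(s)$ minimizes the strongly convex function $\Theta_s+\lambda_+q$ on $\mathbb R^2_+$, and so is a Lipschitz function of $p(s)=F'(\bar u)(s)$. Consequently, $\bar u$ cannot jump where $p$ is continuous.

Nevertheless, a jump makes the method converge quickly.

**Theorem 6.2 (Linear convergence).** *Let $F$ be convex and $\alpha>0$, and assume that $(F''(u)d,d)\le M\|d\|_1^2$ for all $u\in C$ and $d\in X$. Let $\bar u$ solve (R). Suppose that either $Q(\bar u)>0$, or $\bar u$ jumps in a ball on which $p:=F'(\bar u)$ is Lipschitz. Run Algorithm 3.2 with*

$$w^0=0,\qquad w^k=\max\{0,\lambda^k-2\varepsilon_k\},\qquad\varepsilon_k\le V_k^2,\qquad\varepsilon_k\to0.$$

*Then $\{\rho_k\}$ is bounded, $V_{k+1}\le\tau V_k$ for all large $k$, and $|\lambda^k-\alpha|+|f(u^k)-f^*|\le cV_k$.*

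*Proof.* We first construct $\kappa>0$ and a bounded family $v_\delta\in C$, $0<\delta\le\alpha$, with

$$f(v_\delta)+(\alpha-\delta)Q(v_\delta)\le f^*-\kappa\delta^2.\tag{6.1}$$

If $Q(\bar u)>0$, take $v_\delta:=\bar u$ and $\kappa:=Q(\bar u)/\alpha$.

Otherwise, $\bar u(s)$ minimizes $\Theta_s$ on $Z$, by the optimality condition of (R) and Lemma 5.1. In particular, $\bar u$ is bounded on the ball $U$. Let $\Delta$ bound its oscillation there, and let $L$ be the Lipschitz constant of $p$.

By Fubini's theorem, there is $b\ne0$ with $m_0:=|U_1\cap(U_2-b)|>0$. For $t\in(0,1]$, put $N:=\lceil|b|/t\rceil$ and $a:=b/N$. If $s\in U_1\cap(U_2-b)$, the chain $s,s+a,\dots,s+b$ stays in $U$ and passes from $U_1$ to $U_2$ at some step. Hence

$$|U_1\cap(U_2-a)|\ge m_0/N\ge c_0t,\qquad c_0:=m_0/(|b|+1).$$

Choose $E\subseteq U_1\cap(U_2-a)$ with $|E|=c_0t$. For $s\in E$, put $y:=\bar u(s)$, $y':=\bar u(s+a)$ and $v(s):=\frac12(y+y')$. Elsewhere put $v:=\bar u$.

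Since $y'$ minimizes $\Theta_{s+a}$ on $Z$ and $|a|\le t$, we have $\Theta_s(y')\le\Theta_s(y)+L\Delta t$. Also $q(v(s))\le\frac18|y-y'|^2$ by (2.1). Almost everywhere on $E$, it follows that

$$\Theta_s(v)+(\alpha-\delta)q(v)\le\tfrac12\big(\Theta_s(y)+\Theta_s(y')\big)-\tfrac\delta8|y-y'|^2\le\Theta_s(y)+\tfrac12L\Delta t-\tfrac18\delta\vartheta^2.$$

Taylor's formula and the bound on $F''$ now give

$$f(v)+(\alpha-\delta)Q(v)\le f^*+c_0t\big[\tfrac12L\Delta t+\tfrac18M\Delta^2c_0t-\tfrac18\delta\vartheta^2\big].$$

Taking $t$ to be a small fixed multiple of $\delta$ proves (6.1).

Let $\delta_k:=\alpha-\lambda^k\ge-\varepsilon_k$. Suppose that $\delta_k>0$. Combine (4.2) for $v=v_{\delta_k}$ with $f(u^k)+\alpha V_k\ge f^*$. As $\{u^k\}$ is bounded, we obtain

$$\kappa\delta_k^2\le\delta_kV_k+c\,\varepsilon_k.\tag{6.2}$$

Since $\varepsilon_k\le V_k^2$ and $V_k\to0$, we conclude that $|\delta_k|\le cV_k$ for all $k$. Therefore

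$$\rho_kV_{k+1}=\lambda^{k+1}-w^k\le\varepsilon_{k+1}+\delta_k+2\varepsilon_k\le V_{k+1}^2+cV_k.$$

If $\rho_k\to\infty$, this would imply $V_{k+1}\le\tau V_k$ for all large $k$, contradicting Step 3. So $\{\rho_k\}$ is bounded, and the test in Step 3 eventually always succeeds. Finally, $f^*-\alpha V_k\le f(u^k)\le f^*+c\,\varepsilon_k$ by (4.5). □

The relative tolerance $\varepsilon_k\le V_k^2$ can always be met. With positive tolerances we have $w^k<\alpha$. For a fixed subproblem, (6.2) with $\delta=\alpha-w-\rho Q(u)$ then shows that $Q(u)$ stays away from zero as $\varepsilon\downarrow0$.

## 7 Discretized Problems

Partition $\Omega$ into finitely many cells of *measure* at most $h\le\frac12$. Let $C_h$ consist of the cellwise constant elements of $C$. Lemma 4.2 used arbitrarily small sets, so we now need a quantitative form of compactness.

**Assumption 7.1.** The set $Z$ is compact and $F$ is convex. There are $M>0$, $\beta\ge0$ and a linear map $T$ from $X$ into a Hilbert space such that:

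(i) $(F''(u)d,d)\le\|Td\|^2$ for all $u\in C$ and $d\in X$;

(ii) for each integer $j\ge0$, some linear map $T_j$ of rank at most $j$ satisfies $\|(T-T_j)d\|^2\le M(j+1)^{-\beta}\|d\|_1^2$ for all $d\in X$.

Let $\bar q>0$ be an upper bound for $q$ on $\operatorname{conv}Z$, and put $f_h^*:=\min_{C_h}f_\alpha$. This value is a lower bound for $f$ on all cellwise constant $Z$-valued functions. Constants in this section do not depend on the partition.

**Lemma 7.2.** *Let Assumption 7.1 hold. Let $u$ be an $\varepsilon$-second-order point of $\mathcal L_\rho(\cdot,w)$ on $C_h$ whose value lies outside $Z$ on $N\ge2$ cells. Then*

$$w+\rho Q(u)\le\alpha+\varepsilon+M_\beta\,hN^{-\beta},\qquad M_\beta:=2\cdot3^\beta M.$$

*Proof.* The normalized restrictions $b_1,\dots,b_N$ of $e$ to these cells are orthonormal, and $\|b_i\|_1^2\le h$. Put $j:=\lfloor N/2\rfloor-1$. On the span of the $b_i$, the form $\|(T-T_j)\cdot\|^2$ has trace at most $NMh\lfloor N/2\rfloor^{-\beta}$.

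The conditions $\ell(\sigma)=0$ and $T_jd=0$ define a subspace of this span of dimension at least $N/2$. It therefore contains a unit vector $d$ with $\|Td\|^2\le2Mh\lfloor N/2\rfloor^{-\beta}$. Now use (4.3) and $\lfloor N/2\rfloor\ge N/3$. □

To obtain exactly feasible points, we use a deterministic form of the selection argument in [3, Prop. 2.6].

**Lemma 7.3.** *Let Assumption 7.1 hold and $u\in C_h$. Cell by cell, replace the value of $u$ by the point of an optimal representation that gives the least $f_\alpha$. The result $\hat u$ is $Z$-valued, and $f(\hat u)\le f_\alpha(u)+MhQ(u)$.*

*Proof.* Consider a cell $E$ with value $z=\sum t_iz_i$, and average the possible replacements with the weights $t_i$. The average of $\Phi$ is unchanged. By Taylor's formula and Assumption 7.1 with $j=0$, the average of $F$ increases by at most $M|E|^2q(z)$. Sum over the cells and note that $f_\alpha(\hat u)=f(\hat u)$. □

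**Theorem 7.4.** *Let Assumption 7.1 hold, $w\in[0,\alpha]$, $\rho:=(\alpha-w+h)/(h\bar q)$ and $\varepsilon\le h$. Then every $\varepsilon$-second-order point $u$ of $\mathcal L_\rho(\cdot,w)$ on $C_h$ satisfies*

$$Q(u)\le ch,\qquad f(u)\le f_h^*+ch,\qquad f(\hat u)\le f_h^*+ch.$$

*Proof.* If at most one cell is infeasible, then $Q(u)\le h\bar q$ and $\lambda\le\alpha+h$. Otherwise Lemma 7.2 applies. In both cases $\lambda\le\alpha+(1+M_\beta)h$, and hence $Q(u)=(\lambda-w)/\rho\le(1+M_\beta)h\bar q$. The second bound is (4.2), applied to a minimizer $v$ of $f_\alpha$ on $C_h$; note that $C$ is bounded and $Q\le|\Omega|\bar q$ on $C$. The third follows from Lemma 7.3. □

Thus an arbitrary second-order point attains the order of the relaxation gap established in [3]. Warm starts give more. Put

$$\eta(h):=h^{1+\beta}\ \ (\beta<1),\qquad\eta(h):=h^2|\log h|\ \ (\beta=1),\qquad\eta(h):=h^2\ \ (\beta>1).$$

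**Theorem 7.5 (Warm starts).** *Let Assumption 7.1 hold. Run Algorithm 3.2 on $C_h$ with $w^k=\alpha$, $\rho_0=h^2$ and $\varepsilon_{k+1}\le\frac12\rho_kh\bar q$. Suppose that*

$$\mathcal L_{\rho_k}(u^{k+1},\alpha)\le\mathcal L_{\rho_k}(u^k,\alpha)\qquad\text{for }k\ge1.$$

*Then the first iterate $u$ with $Q(u)\le h\bar q$ is reached after $O(|\log h|^2)$ iterations, and $f(\hat u)\le f_h^*+c\,\eta(h)$.*

*Proof.* Consider an iterate with $\xi:=Q(u^{k+1})/(h\bar q)>1$. It has $N\ge\xi$ infeasible cells, so $N\ge2$. Lemma 7.2 and the bound on $\varepsilon_{k+1}$ give $\frac12\rho_kh\bar q\,\xi\le M_\beta h\xi^{-\beta}$. With $\bar\rho:=2M_\beta/\bar q$, we obtain

$$\rho_k<\bar\rho\quad\text{and}\quad\xi\le\min\big\{|\Omega|/h,\ (\bar\rho/\rho_k)^{1/(1+\beta)}\big\}.\tag{7.1}$$

Hence the penalty parameter is increased $O(|\log h|)$ times before termination. Between two increases, $V_k$ decreases geometrically within $(h\bar q,|\Omega|\bar q]$. This gives the iteration count.

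Let $A_k:=\mathcal L_{\rho_k}(u^{k+1},\alpha)$. Since $0\le\lambda^1-\alpha\le ch^2$, inequality (4.2) yields $A_0\le f_h^*+ch^2$. By the descent condition,

$$A_k\le A_{k-1}+\tfrac12(\rho_k-\rho_{k-1})Q(u^k)^2.$$

Each value $\varrho=\gamma^i\rho_0$ is left at most once. By (7.1), the terminal iterate therefore satisfies

$$f_\alpha(u)\le f_h^*+ch^2+ch^2\sum_{\varrho<\bar\rho}\varrho\,\min\big\{|\Omega|^2/h^2,\ (\bar\rho/\varrho)^{2/(1+\beta)}\big\}.$$

The terms of the sum with $\varrho\le\bar\rho\,(h/|\Omega|)^{1+\beta}$ add up to $O(h^{\beta-1})$. The others are at most $c\varrho^{(\beta-1)/(\beta+1)}$. They add up to $O(h^{\beta-1})$ if $\beta<1$, to $O(|\log h|)$ if $\beta=1$, and to $O(1)$ if $\beta>1$. Lemma 7.3 completes the proof. □

The use of small eigenvalues on the unresolved cells, with summation over geometric scales, comes from partial coloring in discrepancy theory; see Larsen [14]. Dedicated rounding schemes of that kind give comparable bounds. The point of Theorem 7.5 is that the ordinary penalty update carries out this process by itself.

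## 8 Applications and Counterexamples

### 8.1 Elliptic Optimal Control

Let $\Omega$ be a convex polytope with $n\le3$, and let $b\in L^\infty(\Omega;\mathbb R^m)$ and $y_d\in L^2(\Omega)$. Using the Dirichlet Laplacian, put

$$Tu:=(-\Delta)^{-1}(b\cdot u),\qquad F(u):=\tfrac12\|Tu-y_d\|^2.$$

Theorems 4.3 and 4.4 apply, also with a feasible state constraint $Tu\ge y_c$ augmented in $H=L^2(\Omega)$.

To verify Assumption 7.1(ii), let $\Pi_j$ be piecewise linear interpolation on a quasi-uniform mesh with at most $j$ interior nodes and width of order $j^{-1/n}$. The standard estimate [7, Sec. 3.1] reads

$$\|y-\Pi_jy\|_{L^\infty}\le c\,j^{1/2-2/n}\|y\|_{H^2}.$$

By $H^2$-regularity and duality, the maps $T_jd:=(\Pi_j(-\Delta)^{-1})^*(b\cdot d)$ satisfy (ii) with $\beta=4/n-1$. For small $j$ we take $T_j=0$.

For compact $Z$ and no state constraint, Theorem 7.5 thus gives global optimality up to $O(h^2)$, $O(h^2|\log h|)$ and $O(h^{4/3})$ for $n=1,2,3$, respectively. If $b$ is Lipschitz and $y_d$ is bounded, then $F'(\bar u)$ is locally Lipschitz by interior regularity, as Theorem 6.2 requires.

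### 8.2 Complementarity Constraints

Let $|\Omega|=1$, let $Z$ be as in Example 2.1(a), and consider

$$f(x,y)=\tfrac12\|x-1\|^2+\tfrac12\|y-\theta\|^2,\qquad\theta>1.$$

Here $\alpha=1$, and the unique solution is $(0,\theta)$. The case $\theta=2$ is the example from [4, Sec. 8.2]. By Theorems 4.4 and 5.2, Algorithm 3.2 with $\varepsilon_k\to0$ converges strongly to the solution, whichever second-order points it selects. The same example shows that three ingredients of our result are necessary.

*The bound on $w$.* Let $w>1$ and choose $\theta\in(1,w)$. At $(1+\xi,y)$, the integrand of $f+wQ$ exceeds its value at $(1,0)$ by $\frac12\xi^2+\frac12y^2+(w(1+\xi)-\theta)y$. This is nonnegative for $y\ge0$ and small $|\xi|$. Hence the non-optimal feasible point $(1,0)$ is an $L^\infty$-local minimizer of $\mathcal L_\rho(\cdot,w)$ for every $\rho$.

*The second-order condition.* Let $\theta=2$, $w=0$ and $\rho>192/5$. Put $u=(\frac58,\frac18)$ on a set of measure $192/(5\rho)$, and $u=(1,0)$ elsewhere. Then $\lambda=3$. The gradient $(x-1+3y,\ y-2+3x)$ vanishes on the first set and equals $(0,1)$ on the second. So $u$ satisfies (3.1) with $\varepsilon=0$, yet it tends to $(1,0)$ as $\rho\to\infty$.

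*The aggregation.* Augmenting $xy=0$ pointwise in $L^2$ with multiplier zero gives the penalty $\frac\rho2\int(xy)^2\,ds$, and the subproblem decouples. The point $(1,0)$ is a strict local minimizer of the constrained problem in $\mathbb R^2$, so it is a limit of local minimizers of the penalty functions. The corresponding constant functions are spurious $L^\infty$-local minimizers for large $\rho$.

### 8.3 Other Aggregations

Many integrands vanish exactly on $Z$. For scalar controls, Theorem 4.3 singles out $q$ among them.

**Theorem 8.1.** *Let $\alpha>0$, and let $Z\subseteq\mathbb R$ be compact with $I:=\operatorname{conv}Z\ne Z$. Let $\tilde q:I\to[0,\infty)$ be continuous with zero set $Z$, and put $\tilde Q(u):=\int_\Omega\tilde q(u)\,ds$. The following are equivalent.*

(a) *For all $p\in L^\infty(\Omega)$ and $\rho>0$, every $L^\infty$-local minimizer of $J(u):=(p,u)+\frac\alpha2\|u\|^2+\frac\rho2\tilde Q(u)^2$ on $C$ is global.*

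(b) *The function $\tilde q$ is a positive multiple of $q$.*

*Proof.* Theorem 4.3 shows that (b) implies (a). Assume (a), and put $j_\lambda(z):=\frac\alpha2z^2+\lambda\tilde q(z)$. The numbers $\lambda\ge0$ for which $j_\lambda$ is convex on $I$ form an interval $[0,\lambda_*]$. Here $\lambda_*<\infty$, since otherwise $\tilde q$ would be convex and hence zero. Fix $\lambda>\lambda_*$.

We first find a spurious pointwise minimizer. Since $j_\lambda$ differs from its convex envelope, some function $g(z)=j_\lambda(z)+p_0z$ has global minimizers $a_1<a_2$ whose midpoint $z_0$ is not a minimizer. For small $t>0$, a minimizer $b$ of $g(z)+tz$ on $[z_0,\max I]$ differs from $z_0$. With $p_1:=p_0+t$, the point $b$ is thus a local minimizer of $j_\lambda(z)+p_1z$ on $I$, and its value exceeds the value at $a_1$.

Suppose that $j_\lambda$ is not concave on some gap of $Z$. Then it lies strictly below one of its chords at some point of the gap. Hence some function $j_\lambda(z)+p_2z$ has a local minimizer $a\notin Z$. Split $\Omega$ into two sets of positive measure. Put $(u,p):=(b,p_1)$ on the first and $(u,p):=(a,p_2)$ on the second, and let $\rho:=\lambda/\tilde Q(u)$. Then

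$$J(v)-J(u)=\int_\Omega\big[j_\lambda(v)+pv-j_\lambda(u)-pu\big]\,ds+\tfrac\rho2\big(\tilde Q(v)-\tilde Q(u)\big)^2,$$

so $u$ is an $L^\infty$-local minimizer. Replacing $b$ by $a_1$ on a set of small measure $\delta$ changes $J$ by $-c\delta+O(\delta^2)$ with $c>0$. This contradicts (a).

Thus $j_\lambda$ is concave on every gap for all $\lambda>\lambda_*$. In the limit, $j_{\lambda_*}$ is both concave and convex on every gap, hence affine there. As $\alpha>0$, this forces $\lambda_*>0$. Since $\tilde q$ vanishes on $Z$, Example 2.1(c) gives $\lambda_*\tilde q=\alpha q$. □

## 9 Final Remarks

Global solution of the subproblems is usually regarded as a convexity assumption in disguise. For convex $F$ and the aggregated constraint $Q(u)=0$, it follows from second-order stationarity, although the subproblems are in general nonconvex. The safeguard also acquires a second purpose: it keeps the multiplier in the range where the Lagrangian is convex.

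The argument has clear limits. The convex constraint $u\in C$ stays in the subproblems, whereas the formulation in [4, Sec. 8.2] also augments the sign constraints. We use that $f''$ is a compact perturbation of a multiple of the identity, so we do not cover $H^1$ controls as in [9] or the obstacle control problem in [4, Sec. 8.3]. We have not estimated the cost of the inner solver, and we report no numerical experiments.
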